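# Tight Integrality Gaps for Projected Outer Bounds on the Marginal Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag and Jaakkola obtain outer bounds on the marginal polytope of a $k$-valued Markov Random Field (MRF) by partitioning the values of each variable in two and importing inequalities from the cut polytope. We determine how much this method can gain when every partition and every inequality is allowed. For nonnegative pairwise potentials, the worst-case integrality gap is $\Theta(\sqrt k)$, compared with $\Theta(k)$ for local consistency. The $k$ partitions that separate one value from the rest already achieve this order, and all the others together improve it by at most a constant factor. Finally, for potentials on a fixed number $r$ of variables, we show that the gap is $\Theta(k^{(r-1)/2})$.

## 1 Introduction

Finding the most probable (MAP) assignment of an MRF amounts to maximizing a linear function over the *marginal polytope*. Practical algorithms replace this polytope by an outer bound. For binary variables, the literature on the cut polytope supplies many inequalities with which to tighten the bound.

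Sontag and Jaakkola [14] made these inequalities available for non-binary variables. Each partition of a variable's values into two parts defines a binary variable, and any inequality valid for these binary variables is valid for the original model. They proved that the resulting bounds are strictly tighter than local consistency, leaving the size of the improvement open. In their protein experiments, one instance needed partitions beyond those separating one value from the rest.

We ask what the limit of the method is. Suppose that we could impose *every* inequality of the cut polytope. How far from the marginal polytope could we still be, and which partitions would matter? For pairwise models with $k$ values per variable, the answer is as follows.

| Inequalities added to local consistency | Partitions | Integrality gap |
|---|---|---|
| none, or cycle inequalities | all | $\Theta(k)$, from [13, 4] |
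| all | both parts of size at least $k/3$ | $\Omega(k/\log k)$ |
| all | one value against the rest | $\Theta(\sqrt k)$ |
| all | all | $\Theta(\sqrt k)$ |

The upper bound comes from a short rounding argument. Most of the work is in the lower bound, where one distribution must reproduce exactly the edge marginals of exponentially many partitions.

## 2 Background

**Marginal polytope.** Let $G=(V,E)$ be a graph whose variables take values in $[k]=\{1,\dots,k\}$, with $k\ge2$. The polytope $\mathrm{LOCAL}(G)$ consists of node distributions $\mu_i$ and edge distributions $\mu_{ij}$ having marginals $\mu_i$ and $\mu_j$. The marginal polytope $\mathcal M$ consists of those $\mu$ that arise from a distribution on $[k]^V$.

**Projections.** Let $\pi$ be a collection of partitions of $[k]$ into nonempty parts.

**Definition 1.** $\mathrm{PROJ}_\pi(G)$ is the set of $\mu\in\mathrm{LOCAL}(G)$ for which there are jointly distributed random parts $Y_{i,\mathcal A}\in\mathcal A$, one for each $i\in V$ and $\mathcal A\in\pi$, such that

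$$\Pr[Y_{i,\mathcal A}=A]=\mu_i(A),\qquad \Pr[Y_{i,\mathcal A}=A,\ Y_{j,\mathcal B}=B]=\mu_{ij}(A\times B)\quad\text{for }ij\in E. \tag{1}$$

For two-part partitions, the pairs $(i,\mathcal A)$ are the nodes of the *projection graph* $G_\pi$ of [14]. Condition (1) says that the projection of $\mu$ lies in the binary marginal polytope of $G_\pi$, so that it satisfies every inequality obtainable from the cut polytope. The *$k$-projection graph* uses the partitions of one value against the rest. The *full projection graph* uses all two-part partitions.

**Integrality gap.** Let $\gamma(\pi)$ be the least number such that

$$\max_{\mu\in\mathrm{PROJ}_\pi(G)}\langle\theta,\mu\rangle\le\gamma(\pi)\max_{\mu\in\mathcal M}\langle\theta,\mu\rangle$$

for all graphs $G$ and all potentials $\theta\ge0$. We call the maximum on the right the MAP value.

The corresponding gap of $\mathrm{LOCAL}(G)$ is at most $k$ [13]. It remains $\Omega(k)$ after requiring consistent distributions on all triples of variables [4], a condition that implies all projected cycle inequalities.

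## 3 Rounding algorithm

Suppose that $\pi$ contains the partitions of the $k$-projection graph, and let $\mu\in\mathrm{PROJ}_\pi(G)$. Give variable $i$ the random *list* $L_i$ of those values $s$ for which the partition $\{s\},[k]\setminus\{s\}$ selects $\{s\}$. A list may be empty or long. However, (1) and local consistency give

$$\mathbb E|L_i|=1,\qquad \mathbb E\big[1[s\in L_i]\,|L_j|\big]=\mu_i(s)\quad\text{for }ij\in E. \tag{2}$$

Algorithm 1 exploits short lists, while (2) will control the long ones.

---
**Algorithm 1** Rounding with threshold $\tau\ge1$

1. Draw a fresh sample of all the lists $(L_i)_{i\in V}$.
2. Independently for each unassigned $i$ with $|L_i|\le\tau$: with probability $|L_i|/\tau$, set $x_i$ to a uniform element of $L_i$.
3. Repeat until every variable that step 2 can assign has been assigned. Set the others arbitrarily.
---

For $T\subseteq V$ and values $s_T$, let $\lambda_T(s_T)$ be the probability that $s_i\in L_i$ and $|L_i|\le\tau$ for all $i\in T$. Consider a round that begins with all of $T$ unassigned. It sets $x_T=s_T$ with probability $\tau^{-|T|}\lambda_T(s_T)$. By (2), it assigns some variable of $T$ with probability at most $|T|/\tau$. Conditioning on the first round that does so gives

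$$\Pr[x_T=s_T]\ \ge\ \frac{\tau^{1-|T|}}{|T|}\,\lambda_T(s_T). \tag{3}$$

**Theorem 1.** *If $\pi$ contains the partitions of the $k$-projection graph, then every $\mu\in\mathrm{PROJ}_\pi(G)$ satisfies $\mu\le\sqrt{32k}\,\nu$ coordinatewise for some $\nu\in\mathcal M$. Hence $\gamma(\pi)\le\sqrt{32k}$.*

*Proof.* Let $\nu'$ be the marginals of the output of Algorithm 1. By (2) and Markov's inequality, $\Pr[s\in L_i,\ |L_j|>\tau]\le\mu_i(s)/\tau$. Since $\mu_{ij}(s,t)=\Pr[s\in L_i,\ t\in L_j]$, (3) yields

$$\mu_{ij}(s,t)\le 2\tau\,\nu'_{ij}(s,t)+\frac{\mu_i(s)+\mu_j(t)}{\tau}. \tag{4}$$

Let $\nu''$ be the marginals of independent variables with distributions $\frac12(\mu_i+1/k)$. Then $\mu_i\le2\nu_i''$ and $\mu_i(s)+\mu_j(t)\le4k\,\nu''_{ij}(s,t)$. Taking $\tau=\sqrt{2k}$ gives $\mu\le\sqrt{8k}\,(\nu'+\nu'')$. Set $\nu=(\nu'+\nu'')/2$. $\square$

This is a statement about the polytope rather than about running time. Optimizing over $\mathrm{PROJ}_\pi(G)$ is NP-hard already for $k=2$.

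## 4 A matching lower bound

In this section we show that further partitions cannot improve the order in Theorem 1, even if they have any fixed number of parts.

Each node of our MRF will be a long sequence of lists of varying density. The projected variables all read one common position, and each part of a partition responds to lists of a density suited to its size. An assignment has less freedom, because it must select exactly one value whichever densities occur.

**Random lists.** Put $\ell=\lceil\log_4k\rceil$ and $m=2^\ell$, so that $k\le m^2<4k$. Let $D=\{2^{-1},\dots,2^{-\ell}\}$. Draw a density $\delta\in D$ with probability $\delta/(1-1/m)$, which lies in $[\delta,2\delta]$. Then form $L\subseteq[k]$ by including each value independently with probability $\delta$. Let $Q$ be the distribution of $y=(\delta,L)$ on $\Sigma=D\times2^{[k]}$, and define

$$\psi_s(y)=\frac{1[s\in L]-\delta}{\delta(1-\delta)}\in[-2,m].$$

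These functions are orthogonal and have mean zero. For any function $F$,

$$\mathbb E[F\psi_s]=\mathbb E\big[F(\delta,L\cup\{s\})-F(\delta,L\setminus\{s\})\big].$$

**Lemma 1.** *Let $q\ge2$ and $\kappa=1/(64qm)$, and write $\alpha_A=|A|/k$. For every partition $\mathcal A$ with at most $q$ parts, there are nonnegative functions $(F_A)_{A\in\mathcal A}$ on $\Sigma$, summing to one, such that*

$$\mathbb EF_A=\alpha_A,\qquad \mathbb E[F_A\psi_s]=\kappa\,(1[s\in A]-\alpha_A)\quad\text{for all }s. \tag{5}$$

*Proof.* Let $I_A$ indicate that $\delta=\delta_A$ and $|A\cap L|>n_A$, for parameters chosen below. Then $\mathbb E[I_A\psi_s]=d_A1[s\in A]$, where

$$d_A=\Pr[\delta=\delta_A]\,\Pr[\mathrm{Bin}(|A|-1,\delta_A)=n_A].$$

We arrange that $\mathbb EI_A\le2\alpha_A$ and $d_A\ge1/(16m)$.

If $|A|\le m$, take $\delta_A=1/m$ and $n_A=0$. Then $\mathbb EI_A\le2|A|/m^2\le2\alpha_A$, and $d_A\ge m^{-1}(1-1/m)^{m-1}\ge1/(em)$.

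If $|A|>m$, put $\sigma=|A|/m\in(1,m]$ and choose $\delta_A\in D$ with $\sigma/(2m)\le\delta_A\le\sigma/m$. Then $\mathbb EI_A\le2\delta_A\le2\alpha_A$. The binomial has variance at most $\sigma^2$. By Chebyshev's inequality, at most $5\sigma$ integers carry at least $3/4$ of its mass. Taking $n_A$ to be a mode gives

$$d_A\ge\frac{\sigma}{2m}\cdot\frac3{20\sigma}\ge\frac1{16m}.$$

Now let $X_A=(\kappa/d_A)(I_A-\mathbb EI_A)$, so that $-\alpha_A/4\le X_A\le1/(4q)$. Set

$$F_A=\alpha_A+X_A-\alpha_A\sum_{B\in\mathcal A}X_B. \tag{6}$$

These functions sum to one, satisfy (5), and obey $F_A\ge\alpha_A/2$. $\square$

**Selecting a single value.** Take $N$ independent samples from $Q$. Let $\boldsymbol\delta\in D^N$ be their densities, and let $\xi\in\{0,1\}^N$ record which lists contain a given value. The distribution of $(\boldsymbol\delta,\xi)$ does not depend on that value.

Call $f(\boldsymbol\delta,\xi)\in[0,1]$ a *selector* if $\mathbb E[f\mid\boldsymbol\delta]=1/k$ for every $\boldsymbol\delta$. For $S\subseteq[N]$, write

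$$c_f(S\mid\boldsymbol\delta)=\mathbb E\Big[f\prod_{\omega\in S}\frac{\xi_\omega-\delta_\omega}{\delta_\omega(1-\delta_\omega)}\ \Big|\ \boldsymbol\delta\Big],\qquad c_f(S)=\mathbb E\,c_f(S\mid\boldsymbol\delta).$$

Define weights $w(2^{-j})=j4^{-j}/(6\ell)$ and $w_S=\prod_{\omega\in S}w(\delta_\omega)$.

**Lemma 2.** *For every selector $f$ and every $\boldsymbol\delta$,*

$$\sum_S w_S\,c_f(S\mid\boldsymbol\delta)^2\le16/k^2.$$

*Proof.* We use biased hypercontractivity [16, 12], and derive the form we need. For $0\le z\le1/\delta$,

$$z\ln z-z+1=(z-1)^2\int_0^1\frac{1-x}{1+x(z-1)}\,dx\ \ge\ \tfrac12\delta\ln(1/\delta)\,(z-1)^2.$$

To see the inequality, replace $z$ by $1/\delta$ in the integral and apply Chebyshev's integral inequality to its two decreasing factors.

Let $p=1+1/\ell$ and $\eta(\delta)=\delta\ln(1/\delta)/(2\ell)$. If $Z\ge0$ is a function of one Bernoulli($\delta$) bit and $\mathbb EZ=1$, then $Z\le1/\delta$. Therefore

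$$\|Z\|_p^2\ge\mathbb EZ^p\ge1+\tfrac1\ell\,\mathbb E[Z\ln Z]\ge1+\eta(\delta)\operatorname{Var}Z.$$

Thus the positive operator $Z\mapsto\mathbb EZ+\sqrt{\eta(\delta)}\,(Z-\mathbb EZ)$ is a contraction from $L^p$ to $L^2$. Since $p\le2$, Minkowski's inequality extends this to tensor products. For fixed $\boldsymbol\delta$, Parseval's identity now gives

$$\sum_S c_f(S\mid\boldsymbol\delta)^2\prod_{\omega\in S}\eta(\delta_\omega)\delta_\omega(1-\delta_\omega)\le\|f\|_p^2\le k^{-2/p}\le16/k^2.$$

Finally, $\eta(\delta)\delta(1-\delta)\ge w(\delta)$. $\square$

We will need negative moments of $w$. Since $\ell/j\le\ell-j+1$, for $1<b\le2$ we have

$$\mathbb E\,w(\delta)^{-b/2}\le12\sum_{j=1}^\ell(\ell-j+1)\,2^{j(b-1)}\le\frac{12\,m^{b-1}}{(1-2^{1-b})^2}. \tag{7}$$

In particular, $\mathbb E[1/w]\le48m$.

**Exact frequencies.** The constraints (1) are equalities, so we work with sequences of a prescribed *type*, or empirical distribution. Let $\mathcal U\subseteq\Sigma^N$ be the sequences of type $Q$. Extend any function $f$ on $\mathcal U$ to a function $\tilde f$ on $\Sigma^N$ by averaging over the nearest points of $\mathcal U$ in Hamming distance.

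The next lemma is a case of the invariance principle of Braverman, Khot, Lifshitz and Minzer [3, Theorem 1.11]. Full support allows a short direct proof.

**Lemma 3.** *Fix a rational distribution $P$ of full support on $\Sigma^r$, all of whose marginals are $Q$. Let $N\to\infty$ with $NP$ integral. Uniformly over $f_1,\dots,f_r:\mathcal U\to[0,1]$, the average of $\prod_if_i(u_i)$ over tuples of joint type $P$ equals $\mathbb E_{P^N}\prod_i\tilde f_i+o(1)$.*

*Proof.* For a table $W$ of joint counts with one-dimensional margins $NQ$, let $\Lambda(W)$ be the average of $\prod_if_i(u_i)$ over tuples with those counts. Sample from $P^N$, and independently move each of the $r$ sequences to a random nearest point of $\mathcal U$. The resulting distribution is invariant under permutations of positions. Hence $\mathbb E\prod_i\tilde f_i=\mathbb E\Lambda(W)$, where the random table satisfies $\mathbb E\|W-NP\|_1=O(\sqrt N)$. By Markov's inequality, it suffices to prove $\Lambda(W)-\Lambda(NP)=o(1)$ when $\|W-NP\|_1\le C\sqrt N$, for each fixed $C$.

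Write $[\mathbf a]$ for the unit table at $\mathbf a\in\Sigma^r$. A *swap* is a table $[\mathbf a]+[\mathbf b]-[\mathbf a']-[\mathbf b']$, where $\mathbf a',\mathbf b'$ result from exchanging one component of $\mathbf a$ and $\mathbf b$. Fix a tuple $\mathbf o$. Modulo swaps,

$$[\mathbf a]-[\mathbf o]\equiv\sum_i\big([\mathbf o\text{ with component }i\text{ set to }a_i]-[\mathbf o]\big).$$

Since $W-NP$ has zero margins, it is therefore a combination of boundedly many swaps, with integer coefficients of size $O(\sqrt N)$. Apply these one at a time. For large $N$, every intermediate table has all entries at least $n=\lfloor N\min P/2\rfloor$.

Consider adding $j$ times a nonzero swap in component $i$. Reserve $n$ occurrences of each of its four tuples, and condition on the positions and contents of all other occurrences. On the $4n$ reserved positions, $u_i$ is described by a $2n$-subset $X$, and the other sequences by a $2n$-subset $X'$. The pair $(X,X')$ is uniform subject to $|X\cap X'|=n$ before the change, and to $|X\cap X'|=n+j$ after it. The product being averaged has the form $g(X)g'(X')$, with $g,g'\in[0,1]$.

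Let $K_j$ be the symmetric operator that averages over the sets $X'$ with $|X\cap X'|=n+j$. For $j=O(\sqrt n)$, Stirling's formula gives

$$\operatorname{tr}K_j^2=\binom{4n}{2n}\Big/\binom{2n}{n+j}^2=O(\sqrt n).$$

The operator commutes with permutations of the $4n$ positions. The mean-zero functions on $2n$-subsets decompose into irreducible representations of dimensions $\binom{4n}{d}-\binom{4n}{d-1}$, for $1\le d\le2n$. All these dimensions are at least $4n-1$ when $n\ge2$. Every eigenvalue of $K_j$ on this space is consequently $O(n^{-1/4})$. Both conditional averages thus equal $\mathbb Eg\,\mathbb Eg'+O(n^{-1/4})$, and each step changes $\Lambda$ by $o(1)$. $\square$

**Theorem 2.** *If every partition in $\pi$ has at most $q$ parts, where $q\ge2$, then $\gamma(\pi)\ge2^{-27}\sqrt k/q^2$, even on bipartite graphs. In particular, both the $k$-projection graph and the full projection graph give gap $\Theta(\sqrt k)$.*

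*Proof.* Put $\zeta=1/(48m)$. For $s,t\in[k]$, define

$$P_{st}(y,y')=Q(y)Q(y')\big(1+\zeta\,\psi_s(y)\psi_t(y')\big).$$

These are distinct rational distributions of full support, with both marginals $Q$. Choose $N$ so that every $NP_{st}$ is integral.

The two sides of the graph are copies of $\mathcal U$. Its edges are the union of the sets $E_{st}$ of pairs $(u,v)$ having joint type $P_{st}$. On an edge of $E_{st}$, set $\theta_{uv}(s,t)=1/(k^2|E_{st}|)$. All other entries of $\theta$ are zero.

*The relaxation.* Give every node the uniform marginal. On $E_{st}$, put

$$\mu_{uv}(s',t')=\frac1{k^2}+\zeta\kappa^2\Big(1[s'=s]-\frac1k\Big)\Big(1[t'=t]-\frac1k\Big).$$

This is locally consistent, and it is nonnegative because $\zeta\kappa^2\le1/k$.

Choose one uniform position $\omega\in[N]$. Given $\omega$, draw all the $Y_{u,\mathcal A}$ independently, with the probabilities $F_A(u_\omega)$ of Lemma 1. On an edge of $E_{st}$, the pair $(u_\omega,v_\omega)$ has distribution exactly $P_{st}$. By (5), parts $A$ and $B$ are selected together with probability

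$$\alpha_A\alpha_B+\zeta\kappa^2(1[s\in A]-\alpha_A)(1[t\in B]-\alpha_B)=\mu_{uv}(A\times B).$$

The node probabilities are also correct. Hence $\mu\in\mathrm{PROJ}_\pi(G)$, and $\langle\theta,\mu\rangle\ge\zeta\kappa^2/4$.

*The MAP value.* Given an assignment, let $f_s$ and $g_t$ indicate the nodes on the two sides that receive values $s$ and $t$. By Lemma 3, its value is $k^{-2}\sum_{s,t}\mathbb E_{P_{st}^N}[\tilde f_s\tilde g_t]+o(1)$. Define

$$f(\boldsymbol\delta,\xi)=\frac1k\sum_s\mathbb E_{Q^N}\big[\tilde f_s\ \big|\ \boldsymbol\delta,\ (1[s\in L_\omega])_\omega=\xi\big], \tag{8}$$

and define $g$ likewise. Both are selectors, because $\sum_s\tilde f_s=\sum_t\tilde g_t=1$. Expanding the density of $P_{st}^N$ shows that the value of the assignment is

$$\sum_S\zeta^{|S|}c_f(S)c_g(S)+o(1).$$

Since $\zeta\,\mathbb E[1/w]\le1$, Cauchy–Schwarz gives $\zeta^{|S|}c_f(S)^2\le\mathbb E[w_Sc_f(S\mid\boldsymbol\delta)^2]$, and similarly for $g$. Lemma 2 and Cauchy–Schwarz over $S$ then bound the value by $16/k^2+o(1)$, uniformly over assignments. Letting $N\to\infty$ and using $m<2\sqrt k$, we obtain

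$$\gamma(\pi)\ge k^2\zeta\kappa^2/64\ge2^{-27}\sqrt k/q^2. \qquad\square$$

The same construction shows that small parts are necessary for the gain in Theorem 1.

**Theorem 3.** *If every part of every partition in $\pi$ has at least $h$ values, then $\gamma(\pi)=\Omega(h/\log k)$.*

*Proof.* Use only the density $\delta=1/2$, with $\zeta=w(1/2)=1/(24\ell)$ and $\kappa=\sqrt h/(27k)$. In Lemma 1, choosing $n_A$ to be a mode gives $d_A\ge3/(20\sqrt{|A|})$. Thus $|X_A|\le\kappa/d_A\le\alpha_A/4$, and the functions (6) are again nonnegative. The proof of Theorem 2 applies with these parameters and gives $\gamma(\pi)\ge k^2\zeta\kappa^2/64=\Omega(h/\log k)$. $\square$

Note that $h=k/3$ admits all but an exponentially small fraction of the nodes of the full projection graph.

## 5 Generalization to non-pairwise MRFs

Now let the potentials depend on clusters of at most $r$ variables, where $r\ge2$. Local consistency requires cluster distributions that agree on their overlaps. We extend Definition 1 by imposing (1) on whole clusters: for any choice of one partition per variable of a cluster, the selected parts must have the joint distribution induced by $\mu$. Write $\gamma_r(\pi)$ for the resulting gap. Local consistency alone guarantees a gap of at most $k^{r-1}$ [13].

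The lower bound needs a higher-moment version of Lemma 2. Put $R=2r$, $b=R/(R-1)$ and $v=w/2$. Since $(b-1)(R-1)=1$, (7) provides a rational constant $c_r\in(0,1]$, depending only on $r$, such that $\zeta=c_r/m$ satisfies

$$\zeta\,\mathbb E[1/v]\le1,\qquad \zeta\,(\mathbb E\,v^{-b/2})^{R-1}\le1. \tag{9}$$

**Lemma 4.** *Let $f$ be a selector, and let $z_1,\dots,z_N$ be independent Bernoulli($\zeta$) bits. Then*

$$\bar f(z)=\sum_SR^{-|S|}c_f(S)\prod_{\omega\in S}(z_\omega-\zeta)\qquad\text{satisfies}\qquad\|\bar f\|_R\le4/k.$$

*Proof.* We begin with the replacement argument of Keevash, Lifshitz, Long and Minzer [6]. Let $\chi$ be a uniform sign, and put $\beta^2=\zeta/(R-1)$. For a single bit $z$ and $j\ge2$, we have $\mathbb E|z-\zeta|^j\le\zeta$. Also $\sum_{j\ge2}\binom RjR^{-j}<1$. Hence, for real $x$ and $y$,

$$\mathbb E\big(x+y(z-\zeta)/R\big)^R\le x^R+\zeta x^{R-2}y^2+\zeta y^R\le\mathbb E(x+\beta y\chi)^R+\zeta y^R.$$

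Apply this in each position in turn. Then use Bonami's inequality [12], which states that $\|\sum_O(R-1)^{-|O|/2}g_O\prod_{\omega\in O}\chi_\omega\|_R^2\le\sum_Og_O^2$ for real $g_O$ and independent uniform signs. We obtain

$$\mathbb E\bar f^R\le\sum_S\zeta^{|S|}a_S^R,\qquad a_S^2=\sum_{O\cap S=\emptyset}\zeta^{|O|}c_f(S\cup O)^2. \tag{10}$$

Write $v_S=2^{-|S|}w_S$, and define $B_S\ge0$ by

$$B_S^2=\sum_{O\cap S=\emptyset}v_{S\cup O}\,c_f(S\cup O\mid\boldsymbol\delta)^2.$$

A set $U$ splits as $S\cup O$ in $2^{|U|}$ ways, so Lemma 2 gives $\sum_SB_S^2\le16/k^2$. Therefore $\sum_SB_S^R\le(4/k)^R$ for every $\boldsymbol\delta$.

Condition on the densities $\boldsymbol\delta_S$ in $S$. Cauchy–Schwarz and the first part of (9) give

$$\sum_{O\cap S=\emptyset}\zeta^{|O|}\,\mathbb E\big[c_f(S\cup O\mid\boldsymbol\delta)\,\big|\,\boldsymbol\delta_S\big]^2\le v_S^{-1}\,\mathbb E[B_S^2\mid\boldsymbol\delta_S].$$

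The triangle inequality, followed by the inequalities of Hölder and Jensen, now yields

$$a_S\le\mathbb E\Big[v_S^{-1/2}\,\mathbb E[B_S^2\mid\boldsymbol\delta_S]^{1/2}\Big]\le(\mathbb E\,v^{-b/2})^{|S|/b}\,(\mathbb EB_S^R)^{1/R}.$$

By the second part of (9), $\zeta^{|S|}a_S^R\le\mathbb EB_S^R$. Summing in (10) proves the lemma. $\square$

**Theorem 4.** *Fix $r,q\ge2$. If $\pi$ contains the partitions of the $k$-projection graph, and all its partitions have at most $q$ parts, then $\gamma_r(\pi)=\Theta(k^{(r-1)/2})$.*

*Proof. Upper bound.* Run Algorithm 1 with $\tau=\sqrt k$. Each variable then independently keeps its value, resamples it from $\mu_i$, or resamples it uniformly, each with probability $1/3$. Let $\nu$ be the resulting marginals, so that $\mu_i\le3\nu_i$.

Let $T$ be a subset of a cluster, with $n=|T|\ge2$, and evaluate all marginals at a fixed tuple of values. Markov's inequality, applied to each $|L_j|$ as in Theorem 1, gives

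$$\mu_T\le\lambda_T+\tau^{-1}\sum_{j\in T}\mu_{T\setminus j}.$$

By (3), $\lambda_T\le n3^n\tau^{n-1}\nu_T$. Uniform resampling gives $\nu_{T\setminus j}\le3\tau^2\nu_T$. Induction on $n$ therefore shows that $\mu_T\le C_n\tau^{n-1}\nu_T$, where $C_1=3$ and $C_n=n3^n+3nC_{n-1}$.

*Lower bound.* For $\mathbf s\in[k]^r$, define $P_{\mathbf s}$ by drawing a Bernoulli($\zeta$) bit $z$ and then drawing the $y_i$ independently from

$$Q(y_i)\big(1+(z-\zeta)\psi_{s_i}(y_i)/R\big).$$

These distributions are strictly positive, since $-2\le\psi_s\le m$, $\zeta\le1/m$ and $R\ge4$. Thus $P_{\mathbf s}$ satisfies the hypotheses of Lemma 3.

Take $r$ copies of $\mathcal U$. Let the clusters be the tuples whose joint type is some $P_{\mathbf s}$. The clusters of type $P_{\mathbf s}$ share total weight $k^{-r}$ equally, placed on the entry $\mathbf s$. Give each of them the marginal $\mathbb E_z\bigotimes_i\rho_{z,s_i}$, where

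$$\rho_{z,s}(t)=\frac1k+\frac{\kappa(z-\zeta)}R\Big(1[t=s]-\frac1k\Big)$$

and $\kappa$ is as in Lemma 1. Each $\rho_{z,s}$ is a distribution, because $\kappa\le1$ and $\kappa\zeta\le1/k$. Node marginals are uniform. The joint type of any two sequences in a cluster determines their entries of $\mathbf s$, so clusters also agree on larger overlaps.

Reading a common uniform position, as in Theorem 2, and applying (5) conditionally on $z$ shows that $\mu$ is feasible. Its value is at least $\zeta(\kappa/(4R))^r=\Omega(m^{-r-1})$.

Given an assignment, form selectors $f^1,\dots,f^r$ on the $r$ copies by (8). Apply Lemma 3 and condition on the $N$ bits $z$. The value of the assignment becomes $\mathbb E_z\prod_i\bar f^i(z)+o(1)$. By Hölder's inequality and Lemma 4, this is at most $(4/k)^r+o(1)$. The gap is therefore $\Omega(k^r/m^{r+1})=\Omega(k^{(r-1)/2})$. $\square$

**Related work.** Althaus et al. [1] and Koster et al. [10] used aggregation of values to derive facets, before the general construction of [14]. We know of no earlier determination of the gap left by all such inequalities. The closest study is by Tavakoli, Uola and Pauwels [15], whose binarised Bell correlations correspond to the $k$-projection of a complete bipartite graph. They compute the loss from binarisation numerically for a family with $k\le8$. Theorem 1 bounds this loss for all $k$: a no-signalling correlation with a local binarisation exceeds the local bound of a nonnegative Bell functional by a factor of at most $\sqrt{32k}$.

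Among efficient relaxations, Kindler, Kolla and Trevisan [8] achieve $O(k/\log k)$ by rounding a semidefinite program through short lists. Minzer and Zheng [11] show that a factor of $k^{1-\varepsilon}$ is NP-hard for large $k$. The repeated sampling in Algorithm 1 follows Kleinberg and Tardos [9], and related sampling is used in [2, 5] to round nonnegative relaxations of unique and projection games. Building gap instances from correlated sequences and analyzing them by hypercontractivity follows Khot and Vishnoi [7], and Theorem 3 is close to their construction. The additional ingredient in Theorem 2 is the mixture of densities, which serves parts of every size while keeping $\mathbb E[1/w]=O(\sqrt k)$.

## 6 Conclusion

Taken to its limit, projection onto the cut polytope reduces the worst-case gap of local consistency to its square root. Obtaining this gain requires inequalities beyond the cycle inequalities, but only $k$ partitions per variable. Further partitions can decide individual instances, as they did in [14], without changing the order of the gap.

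Our lower-bound instances are very large, their graphs are not complete, and each edge rewards only one pair of values. Adding edges with zero potential can tighten the relaxation, and we do not know the gap of the full projection graph when $G$ is complete. It also remains open how the gap falls from $\sqrt k$ to $1$ as the number of parts grows from $2$ to $k$.
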